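# Message Size for Exact Oracle MMSE Estimation over General Networks: The Role of the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $m$ agents on a known connected network estimates a static Gaussian state of dimension $p$ over a horizon $T$. Each agent takes $q\le p$ linear measurements per step. Sayin, Kozat and Başar showed that messages of $qm$ real numbers attain the oracle mean-square error on every network, and that $p$ numbers suffice on trees. We determine how far $qm$ can be reduced when the oracle cost must be met exactly by continuous strategies. For large $m$ and $\max\{p,\log m\}\le T\le m$, the worst-case message size is $\Theta(qm\log T/\log m)$, with absolute constants. The lower bound holds for all $6\le T\le m$ and every choice of full-rank sensors. The upper bound is attained on every network by a linear algorithm in exact real arithmetic.

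## 1. Introduction

In a network of sensors, a measurement advances by at most one link per time step. The best an agent can do is therefore to condition on every measurement that could have reached it. Sayin, Kozat and Başar [1] call the resulting finite-horizon team cost the *oracle* cost. They attain it on any connected network by forwarding time-stamped measurements, which takes $qm$ numbers per link and step. On trees, and on trees built from fully connected cells, they attain it with $p$ numbers by exchanging local estimates. Dynamic states are treated in [2].

A four-cycle in [1] shows that local estimates can fail. This excludes one choice of message, and it leaves open whether other short messages would succeed. Work on social learning likewise fixes the message to be an estimate [3, 4, 5]. So does recent work on exact aggregation, in which the designer chooses the network [6]. Here the network is given and the messages are free to be designed. To our knowledge, the literature on this problem contains neither a lower bound that grows with $m$ for fixed $p$, nor an $o(m)$ upper bound valid on all networks.

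We show that the worst-case message size is governed by the horizon. Our contributions are the following.

1. For large $m$ and $6\le T\le m$, we construct a network on which every continuous strategy needs messages of size $\Omega(qm\log T/\log m)$ to attain the oracle cost with full-rank sensors.
2. We give a linear algorithm that attains the oracle cost on every connected network with messages of size $O(qm\log(pT\log m)/\log m)$.
3. These bounds agree when $\max\{p,\log m\}\le T\le m$. For fixed $p$ and $q$, time-stamped disclosure is therefore optimal in order, in the worst case, exactly when $T=m^{\Omega(1)}$.

Several of our tools are known. Counting dimensions across a cut goes back to Abelson [7], and was applied to data fusion by Luo and Tsitsiklis [8]. Small cuts across which each vertex has a unique farthest partner appear in the bit gadget of [9]. Generic linear network codes come from [10, 11], and the link between orders of minors and optimal path systems is classical [12]. Saving a logarithm by sharing sums is in the spirit of Lupanov [13]. The new difficulty is that an agent cannot decode all measurements, yet must obtain their weighted sum with no additional delay. We show that the measurements which obstruct this pass through a few links, and that all agents can draw these links from one small common set.

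Section 2 states the problem and the main theorem. Section 3 proves the lower bound, and Section 4 develops the algorithm. Section 5 concludes.

*Notation:* The set of agents is $\mathcal V$, and $d(i,j)$ is the graph distance. An *arc* is a link together with a direction. Logarithms are to base 2, and $A'$ is the transpose of $A$.

## 2. Team Problem and Message Size

We use the model of [1]. The state $x\in\mathbb R^p$ is Gaussian with mean $\bar x$ and covariance $\Sigma_x$. Agent $i$ observes

$$y_{i,t}=H_ix+n_{i,t}\in\mathbb R^q,\qquad t=1,\dots,T .$$

The noises are zero-mean Gaussian with covariances $\Sigma_{n_i}$, and they are independent of each other and of $x$. Throughout, all these covariances are positive definite and $q\le p$. The agents know the network, the model and $T$.

At time $t$, agent $i$ knows its measurements up to time $t$ and the messages sent to it up to time $t-1$. It sends a message in $\mathbb R^r$ to each neighbor, possibly a different one to each, and takes an action $u_{i,t}\in\mathbb R^p$. The team cost is $\sum_{t\le T}\sum_i E\|x-u_{i,t}\|^2$. A strategy is *continuous* if every message and action is a continuous function of the agent's information.

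### 2.1. The Oracle Cost

The oracle action $u^o_{i,t}$ is the conditional mean of $x$ given all $y_{j,\tau}$ with $\tau\le t-d(i,j)$. Put

$$\psi_{j,t}=H_j'\Sigma_{n_j}^{-1}y_{j,t},\qquad \phi_{i,t}=\sum_{j\in\mathcal V}\psi_{j,\,t-d(i,j)},\tag{1}$$

where $\psi_{j,t}=0$ for $t\le0$. Gaussian conditioning gives

$$u^o_{i,t}=\Big(\Sigma_x^{-1}+\sum_j (t-d(i,j))_+\,H_j'\Sigma_{n_j}^{-1}H_j\Big)^{-1}\Big(\Sigma_x^{-1}\bar x+\sum_{\tau\le t}\phi_{i,\tau}\Big).\tag{2}$$

Hence the sequences $(u^o_{i,\tau})_{\tau\le t}$ and $(\phi_{i,\tau})_{\tau\le t}$ determine each other.

**Proposition 2.1.** *A continuous strategy attains the oracle cost if and only if $u_{i,t}=u^o_{i,t}$ for all $i$, all $t\le T$ and all values of the measurements.*

*Proof.* The action $u_{i,t}$ depends only on measurements available to the oracle. Its excess cost is therefore $E\|u_{i,t}-u^o_{i,t}\|^2$. The measurements have an everywhere positive density, so continuous functions of them that agree almost surely agree everywhere. $\square$

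### 2.2. Main Result

Let $r^*(m,T,p,q)$ be the least $r$ such that, for every connected network of $m$ agents and every model as above, some continuous strategy with messages in $\mathbb R^r$ attains the oracle cost. Time-stamped disclosure gives $r^*\le qm$ [1, Section 2].

**Theorem 2.1.** *There is an absolute constant $m_0$ such that, for all $m\ge m_0$, $T\ge6$ and $1\le q\le p$,*

$$\frac{qm}{192}\cdot\frac{\log\min\{T,m\}}{\log m}\;\le\; r^*(m,T,p,q)\;\le\;112\,qm\,\frac{\log(pT\log m)}{\log m}.\tag{3}$$

*In particular, $r^*=\Theta(qm\log T/\log m)$ when $\max\{p,\log m\}\le T\le m$.*

The two inequalities are proved in Theorem 3.1 and Corollary 4.1. The last assertion follows because $\log(pT\log m)\le3\log T$ in that range.

**Remark 2.1.** A lower bound needs some regularity assumption. With arbitrary measurable strategies, a Borel injection $\mathbb R^{qm}\to\mathbb R$ packs a time-stamped message into a single number.

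## 3. A Lower Bound on the Message Size

### 3.1. Antipodal Agents

The oracle uses each measurement from the first moment it can arrive. The next lemma shows that, for suitable distances, this timing makes the oracle actions on one side of a cut reveal the individual measurements on the other.

**Lemma 3.1.** *Split the agents into a left and a right part, joined by $c$ links. Suppose there are left agents $a_1,\dots,a_N$, right agents $b_1,\dots,b_N$ and an integer $\Delta<T$ such that*

$$d(a_i,b_i)=\Delta,\qquad d(a_j,b_i)<\Delta\quad(j\ne i).$$

*If every $H_{a_i}$ has rank $q$, then any continuous strategy attaining the oracle cost has*

$$r\ge\frac{qN}{c}\cdot\frac{T-\Delta}{T-1}.$$

*Proof.* Let the measurements $y_{a_i,\tau}$ with $i\le N$ and $\tau\le T-\Delta$ vary freely, and set all others to zero. The messages sent from left to right at times $1,\dots,T-1$ define a continuous map

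$$\mathbb R^{qN(T-\Delta)}\longrightarrow\mathbb R^{cr(T-1)}.$$

We show that it is injective. These messages determine all actions on the right. By Proposition 2.1 and (2), they determine

$$\phi_{b_i,\tau+\Delta}=\psi_{a_i,\tau}+\sum_{j\ne i}\psi_{a_j,\;\tau+\Delta-d(a_j,b_i)},\qquad 1\le\tau\le T-\Delta .$$

Every time index in the last sum exceeds $\tau$. Descending induction on $\tau$ therefore recovers all $\psi_{a_i,\tau}$. Since $H_{a_i}$ has rank $q$, these determine the free measurements. By invariance of domain, a continuous injection $\mathbb R^a\to\mathbb R^b$ requires $a\le b$, which gives the bound. $\square$

For example, cut a cycle of even length $m$ into two halves, and pair each agent with its antipode. With full-rank sensors and $T>m/2$, we obtain

$$r\ge\frac{qm}{4}\cdot\frac{T-m/2}{T-1}.$$

Over long horizons, a single loop thus forces messages of size linear in $m$.

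### 3.2. Networks for Short Horizons

For short horizons we need many antipodal pairs at a small distance. We use a higher-dimensional analogue of the cycle.

**Theorem 3.1.** *There is an absolute constant $m_0$ with the following property. For all $m\ge m_0$ and $T\ge6$, there is a connected network of $m$ agents on which, whenever all $H_i$ have rank $q$, every continuous strategy attaining the oracle cost has*

$$r\ge\frac{qm}{192}\cdot\frac{\log\min\{T,m\}}{\log m}.$$

*Proof.* Set

$$L=\big\lfloor\min\{T/6,\,m^{1/3}\}\big\rfloor,\qquad \ell=\Big\lceil\frac{\log m}{\log(2L+1)}\Big\rceil,\qquad N=\lceil m/4\rceil .$$

Then $2L+1\ge\min\{T,m\}^{1/3}$, so

$$\ell\le\frac{4\log m}{\log\min\{T,m\}}.\tag{4}$$

*Terminals and ports.* Let $K$ be the set of $a\in\mathbb Z^\ell$ such that $|a_i|\le2L$ for all $i$ and $|a_i|+|a_j|\le2L$ for all $i\ne j$. It contains $\{-L,\dots,L\}^\ell$, so $|K|\ge m$. List $K$ in order of nondecreasing $\|a\|_1$, and call the first $N$ points *terminals*. The *ports* are the $2\ell$ points $2L\sigma e_i$, where $\sigma=\pm1$ and $e_i$ is a coordinate vector.

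From a terminal $a$, walk toward the port $2L\sigma e_i$ by repeating this move: add $\sigma$ to coordinate $i$, and bring every other nonzero coordinate one unit closer to zero. The move preserves $K$ as long as $\sigma a_i<2L$. The port is the only point of $K$ with $\sigma a_i=2L$, so the walk reaches it after exactly $2L-\sigma a_i$ moves. Let $W$ be the set of points on all these walks.

Suppose a point reached after at least one move has three or more nonzero coordinates. Then every earlier point of its walk has at least two nonzero coordinates other than $i$, so every earlier move lowered $\|\cdot\|_1$. The point is therefore a terminal. It follows that

$$|W|\le N+\ell^2(4L+1)^2\le m/2$$

for $m\ge m_0$, because $L\le m^{1/3}$ and $\ell=O(\log m)$.

*The network.* Place left agents at the points of $W$ and right agents at the points of $-W$. Within each side, link agents whose positions are at distance 1 in the maximum norm. At each port, link the left agent to the right agent. Attach the remaining $m-2|W|$ agents as leaves on the right. The network is connected, and exactly $2\ell$ links join the two sides.

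*Distances.* Let $a,b$ be terminals, and let $\bar b$ be the right agent at $-b$. The walks above give a route from the left agent $a$ to $\bar b$, through the port $2L\sigma e_i$, of length

$$(2L-\sigma a_i)+1+(2L+\sigma b_i).$$

No route that crosses at this port is shorter. Indeed, coordinate $i$ changes by at most one along any link, and it does not change along the crossing link. Minimizing over the ports gives

$$d(a,\bar b)=4L+1-\|a-b\|_\infty .$$

Lemma 3.1 now applies with $c=2\ell$ and $\Delta=4L+1\le5T/6$. It yields $r\ge qm/(48\ell)$, and (4) completes the proof. $\square$

## 4. An Algorithm for General Networks

Fix an integer $h\ge1$ and put $k=\lceil m/h\rceil$. Each message will have three parts: a *common code* that mixes all measurements, *private sums* addressed to single agents, and *hub sums* shared by many agents.

We write a sequence $(y_t)_{t\ge1}$ as the formal power series $y=\sum_t y_tD^{t-1}$ in a delay variable $D$. Only its value modulo $D^T$ matters. An agent *holds* a series if it knows the coefficient of $D^{t-1}$ at each time $t\le T$. It then holds every combination of such series with power series coefficients. If it transmits a series $w$, its neighbor holds $Dw$. By (2), it suffices that each agent $b$ hold

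$$\phi_b=\sum_{s\in\mathcal V}D^{d(s,b)}\psi_s .$$

For each $b$, fix a shortest-path tree $\mathcal T_b$ on the agents at distance less than $T$ from $b$, with its arcs directed toward $b$. A *subtree* always contains $b$. Suppose each agent $v$ of a subtree $U$ holds an $\mathbb R^p$-valued series $g_v$. If each agent adds $g_v$ to what it receives and forwards the result, then $b$ holds

$$\sum_{v\in U}D^{d(v,b)}g_v .\tag{5}$$

This costs $p$ numbers per step on each arc of $U$.

### 4.1. The Common Code

Give every arc $k$ channels. A *signal* is either the measurement stream of an agent $s$, which belongs to $s$, or a channel of an arc $(u,v)$, which belongs to $v$. The stream of $s$ has value $w_s=y_s$. A channel $\alpha$ of $(u,v)$ has value

$$w_\alpha=D\sum_{\beta\text{ belonging to }u}\theta_{\alpha\beta}\,w_\beta ,\tag{6}$$

where the real numbers $\theta_{\alpha\beta}$ are algebraically independent over $\mathbb Q$. Each agent holds the signals that belong to it. The code uses $qk$ numbers per arc and step.

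What can be decoded is governed by a flow problem. Fix $b$ and a subtree $U$ of $\mathcal T_b$. Give each network arc length 1, and add a fictitious arc of length $T$ from every other agent to $b$. Fictitious arcs and arcs of $U$ have unlimited capacity, and all other arcs have capacity $k$. For a multiset $S$ of agents, let $c_U(S)$ be the least total length of a real-valued flow that sends one unit from each element of $S$ to $b$.

We use two standard facts about flows [14]. With integer supplies and capacities, an optimal flow can be taken integral and decomposed into paths. Also, every circulation is a nonnegative combination of signed simple cycles that agree with it in sign.

It follows that $c_U(S)$ is also the least cost of a *routing*, defined as follows. Each $s\in S$ is either dropped at cost $T$, or given a walk that stops at its first agent $v\in U$, at a cost equal to its length plus $d(v,b)$. No arc may be traversed more than $k$ times in total. A routing gives a flow by continuing each walk along $U$. Conversely, in an integral optimal flow, drop the paths that use a fictitious arc and cut the others at their first visit to $U$. This gives a routing of no greater cost.

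**Lemma 4.1.** *If $c_U(\mathcal V)-c_U(\mathcal V-s)\le d(s,b)$, then there are series $g_v$, held by the agents $v\in U$, such that*

$$D^{d(s,b)}y_s\equiv\sum_{v\in U}D^{d(v,b)}g_v\pmod{D^T}.\tag{7}$$

*Proof.* Let $\Theta=(\theta_{\alpha\beta})$ be indexed by all signals, with zeros in the positions not used in (6), and put $M=I-D\Theta$. The columns of $M^{-1}$ indexed by streams express all signals in terms of the measurements.

Let $S$ be a set of streams and $J$ a set of signals with $|J|=|S|$. Jacobi's identity gives

$$\det (M^{-1})_{J,S}=\pm\det M_{S^c,J^c}\,/\det M,$$

and $\det M$ has constant term 1. In a nonzero term of the expansion of $\det M_{S^c,J^c}$, draw an arrow $\beta\to\alpha$ for each factor $D\theta_{\alpha\beta}$. The arrows form disjoint paths from $S$ onto $J$, possibly of length zero, together with disjoint cycles. Every such configuration occurs, and different configurations give different monomials in $\theta$, so nothing cancels. The *order* of the minor, meaning its lowest power of $D$, is therefore the least total length of disjoint paths from $S$ onto $J$.

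Form a matrix $F$ from the stream columns of $M^{-1}$ by keeping two kinds of rows:

- the row of each signal belonging to some $v\in U$, multiplied by $D^{d(v,b)}$;
- the row of each stream outside $U$, multiplied by $D^T$.

Disjoint paths ending at these signals traverse each arc at most $k$ times. Cutting them at their first visit to $U$ gives a routing of no greater cost, in which rows of the second kind correspond to dropped streams. Conversely, an optimal routing gives disjoint paths once its traversals are assigned distinct channels. Hence the least order of an $|S|\times|S|$ minor of $F$ in the columns $S$ is $c_U(S)$.

Choose an $m\times m$ submatrix $F_0$ whose determinant has order $c_U(\mathcal V)$. By Cramer's rule, all entries in row $s$ of $F_0^{-1}$ have order at least $c_U(\mathcal V-s)-c_U(\mathcal V)\ge-d(s,b)$. Thus $D^{d(s,b)}y_s$ is a combination of the entries of $F_0y$ with power series coefficients. Entries of the second kind vanish modulo $D^T$. Grouping the others by the agent to which they belong gives (7). $\square$

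### 4.2. Private Trees

By (5), agent $b$ can collect any $\mathbb R^p$-valued combination of the streams in (7) with a single private sum along $U$. However, too many agents may want a private sum on the same arc. We close such arcs to private sums.

For a set $\mathcal C$ of closed arcs, define the following.

- $R_b(\mathcal C)$ is the subtree of agents whose path in $\mathcal T_b$ avoids $\mathcal C$.
- $f_b(\mathcal C)$ is the flow of least Euclidean norm among the optimal flows for $c_{R_b(\mathcal C)}(\mathcal V)$.
- A network arc is *wide* if this flow exceeds $k$ on it. Wide arcs necessarily lie in $R_b(\mathcal C)$.
- The *private tree* $U_b(\mathcal C)$ is the smallest subtree containing all wide arcs. It is contained in $R_b(\mathcal C)$.

**Lemma 4.2.** *For every $\mathcal C$ and $b$ there is a set $Q_b\subseteq\mathcal C$ of at most $h$ arcs with the following property. Every $s\in\mathcal T_b$ whose tree path avoids $Q_b$ satisfies (7) with $U=U_b(\mathcal C)$.*

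*Proof.* Write $R=R_b(\mathcal C)$. Among the optimal routings of $\mathcal V$ into $R$, choose one with the fewest traversals of arcs outside $\mathcal T_b$. Call an arc *saturated* if it is traversed $k$ times. Let $Q_b$ consist of the saturated arcs of $\mathcal T_b$ that enter $R$ from outside. These arcs are closed, by the definition of $R$. Each walk enters $R$ at most once, so $|Q_b|\le m/k\le h$.

Suppose the tree path of $s$ avoids $Q_b$. We claim that its part from $s$ to $R$ contains no saturated arc. Otherwise, let $(u,v)$ be the last one. Then $v\notin R$. At least $k$ traversals enter $v$, and fewer than $k$ leave along its tree arc, so some walk leaves $v$ along another arc. Replace the rest of that walk by the tree path from $v$ to $R$, which has spare capacity. The cost does not increase, and the number of traversals outside $\mathcal T_b$ falls. This contradicts the choice of the routing.

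A second unit from $s$ can therefore follow the tree path, so

$$c_R(\mathcal V+s)\le c_R(\mathcal V)+d(s,b).$$

Averaging optimal flows gives $2c_R(\mathcal V)\le c_R(\mathcal V+s)+c_R(\mathcal V-s)$. Hence $c_R(\mathcal V)-c_R(\mathcal V-s)\le d(s,b)$.

Finally, $U\subseteq R$ implies $c_U(S)\ge c_R(S)$ for every $S$. Equality holds for $S=\mathcal V$, because $f_b(\mathcal C)$ is feasible for $U$. Thus $c_U(\mathcal V)-c_U(\mathcal V-s)\le d(s,b)$, and Lemma 4.1 applies. $\square$

Closing an arc diverts flow, and may overload other arcs with private sums. The next lemma shows that this cascade stops after a number of closures that does not depend on $m$. Its potential function is an exact regularization of a linear program, as in [15].

**Lemma 4.3.** *There is a set $\mathcal C$ of at most $26ph^4T^4$ arcs such that every arc lies in $U_b(\mathcal C)$ for at most $m/(ph)$ agents $b$.*

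*Proof.* Start with $\mathcal C=\varnothing$. While some arc lies in more than $m/(ph)$ private trees, add it to $\mathcal C$ and recompute the trees. Private trees contain no closed arc, so the process terminates. We bound the number of arcs that ever appear in the private tree of a fixed agent $b$.

Write $\operatorname{len}(f)$ for the total length of a flow, and put

$$\Psi(f)=2mT\operatorname{len}(f)+\|f\|_2^2 .$$

Dropping all streams is feasible, so every optimal flow satisfies $\|f\|_1\le\operatorname{len}(f)\le mT$. Hence $0\le\Psi(f)\le3m^2T^2$.

Let $f$ be the flow of $b$ at some stage, and $g$ its flow at a later stage. We claim that

$$\Psi(g)-\Psi(f)\ge\|g-f\|_2^2 .\tag{8}$$

Expanding the squares, this is equivalent to $mT\operatorname{len}(g-f)+\langle f,g-f\rangle\ge0$. Capacities only decrease, so $g$ is feasible at the earlier stage. Write $g-f$ as a nonnegative combination of signed simple cycles $\chi$ that agree with it in sign. Each $\chi$ is a feasible direction at $f$, so $\operatorname{len}(\chi)$ is a nonnegative integer. There are two cases.

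- If $\operatorname{len}(\chi)=0$, then $\langle f,\chi\rangle\ge0$, because $f$ has least norm among the optimal flows.
- If $\operatorname{len}(\chi)\ge1$, then $|\langle f,\chi\rangle|\le\|f\|_1\le mT\operatorname{len}(\chi)$.

Summing over the cycles proves (8).

Divide the stages into episodes. A new episode begins when the flow of $b$ differs by at least $k/2$, on some arc, from its flow at the start of the current episode. By (8), each new episode raises $\Psi$ by at least $k^2/4$. The number of episodes is therefore at most $1+12m^2T^2/k^2\le13h^2T^2$.

An arc that is wide during an episode carried more than $k/2$ at the start of that episode. There are at most $2mT/k\le2hT$ such arcs, and each contributes a tree path of fewer than $T$ arcs. Hence at most $26h^3T^4$ arcs ever appear in the private tree of $b$.

Each closed arc appeared in the private trees of more than $m/(ph)$ agents. Counting pairs gives $|\mathcal C|\,m/(ph)\le26h^3T^4m$. $\square$

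### 4.3. Hub Sums

Fix $\mathcal C$ from Lemma 4.3 and the sets $Q_b$ from Lemma 4.2. It remains to deliver the streams whose tree path meets $Q_b$. The heads of the arcs in $Q_b$ are the *hubs* of $b$. The *type* of $b$ is the set of pairs $(u,d(u,b))$, where $u$ ranges over its hubs. There are at most $|\mathcal C|T$ possible pairs, so there are at most $(|\mathcal C|T)^h$ nonempty types.

For each nonempty type, assign every agent $s$ to a pair $(u,\delta)$ of that type which minimizes $d(s,u)+\delta$. By summation along a shortest-path spanning tree, the hub $u$ collects $\sum_sD^{d(s,u)}\psi_s$ over the agents assigned to it. It then broadcasts the result along the same tree in the opposite direction. Together these two operations use at most $p$ numbers per arc and step.

Adding the broadcasts of its own type, agent $b$ holds

$$\Gamma_b=\sum_{s\in\mathcal V}D^{\lambda_b(s)}\psi_s,\qquad \lambda_b(s)=\min_{u\text{ a hub of }b}\{d(s,u)+d(u,b)\}.\tag{9}$$

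If $b$ has no hubs, set $\Gamma_b=0$ and read $D^{\lambda_b(s)}$ as zero. The complete procedure is given in Table 1.

**Table 1.** The three-part algorithm.

| Stage | Operation |
|---|---|
| Offline | Choose the code (6). Compute $\mathcal C$, the private trees, the types and the decoding filters of Lemma 4.1. |
| Common code | On every arc, send the $k$ combinations (6). |
| Hub sums | For every type and each of its hubs, collect and broadcast the assigned sum. |
| Private sums | For every $b$, sum the correction (10) along $U_b(\mathcal C)$. |
| Action | Agent $b$ adds its correction to $\Gamma_b$ and applies (2). |

**Theorem 4.1.** *On every connected network, for every horizon $T$ and every integer $h\ge1$, the linear algorithm of Table 1 attains the oracle cost with*

$$r\le q\Big\lceil\frac mh\Big\rceil+\frac mh+ph\,(26ph^4T^5)^h .$$

*Proof.* Beyond $\Gamma_b$, agent $b$ needs the correction

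$$\phi_b-\Gamma_b=\sum_{s\in\mathcal V}\big(D^{d(s,b)}-D^{\lambda_b(s)}\big)H_s'\Sigma_{n_s}^{-1}y_s .\tag{10}$$

The triangle inequality gives $\lambda_b(s)\ge d(s,b)$. Consider the term of an agent $s$.

- If $d(s,b)\ge T$, the term vanishes modulo $D^T$.
- If the tree path of $s$ meets $Q_b$, then a hub lies on a shortest path from $s$ to $b$. So $\lambda_b(s)=d(s,b)$, and the term is zero.
- Otherwise, the term is a matrix polynomial in $D$ applied to $D^{d(s,b)}y_s$, and Lemma 4.2 applies to $s$.

Modulo $D^T$, the whole correction therefore has the form (5) with $U=U_b(\mathcal C)$. One private sum delivers it. Agent $b$ then holds $\phi_b$ and takes the oracle action (2).

On each arc, the common code uses $qk$ numbers. By Lemma 4.3, the private sums use at most $p\cdot m/(ph)=m/h$ numbers. The hub sums use at most $ph(|\mathcal C|T)^h$ numbers. Adding these gives the bound. $\square$

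**Corollary 4.1.** *For $m\ge32$ and $T\ge6$, the upper bound in (3) holds, and it is attained by linear strategies.*

*Proof.* Put $X=pT\log m\ge30$ and $h=\lfloor\log m/(14\log X)\rfloor$. If $h=0$, the claimed bound exceeds $qm$, so time-stamped disclosure suffices.

Otherwise $h\le\log m$, which gives $26ph^4T^5\le X^6$ and $ph\le X$. The last term in Theorem 4.1 is then at most $X^{7h}\le\sqrt m\le m/h$. Hence $r\le4qm/h$. Since $h\ge\log m/(28\log X)$, the bound follows. $\square$

**Remark 4.1.** The algorithm relies on the infinite-precision links assumed in [1], and we do not bound the size of its filter coefficients. Its saving over $qm$ is asymptotic in $m$. Its role is to show that the order of the lower bound cannot be raised when $T\ge\max\{p,\log m\}$.

## 5. Conclusion

For continuous strategies that meet the oracle cost exactly, the message size $qm$ of [1] can be reduced in the worst case by a factor of order $\log m/\log T$, and by no more. This holds for large $m$ whenever $\max\{p,\log m\}\le T\le m$. State-sized messages thus cannot be extended from trees to general networks: already at horizon $6$, some networks need $\Omega(qm/\log m)$ numbers per link and step.

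Two questions remain open. For fixed $p$ and bounded $T\ge6$, our bounds differ by a factor of order $\log\log m$. We have also not determined the leading constant of $r^*$.
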